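# Adaptive Regularized Newton Methods Can Drift: Worst-Case Rates in Terms of the Initial Distance with Exact and Finite-Difference Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal O(k^{-2})$ bounds for adaptive regularized Newton methods on convex functions with Lipschitz Hessians involve the size of the initial sublevel set. We show that, in dimension-free bounds, this size cannot in general be replaced by the initial distance to a minimizer, even when all derivatives and linear solves are exact. We study the method of Maia, Nascimento, Santos and Silva with square-root regularization and exact solves, given bounds on the initial distance and the initial gradient. With exact Hessians, the best convergence exponent valid for every Lipschitz constant lies between $0.534$ and $0.577$. With finite-difference Hessians it equals $4/11$. The same exponent is at most $0.663$ for Mishchenko's AdaN, and it is zero for the cubic Newton method with line search. These examples need a Lipschitz constant that is large relative to the initial parameters. With finite differences, the exponent is below $2$ for every choice of the parameters.

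**Keywords:** regularized Newton method, lower bounds, line search, finite differences, initial distance

## 1 Introduction

Let $f$ be a smooth convex function with a minimizer $x^*$. The classical guarantees for gradient methods depend on the starting point through the distance $R=\|x_1-x^*\|$. The guarantees for non-accelerated Newton-type methods usually involve the diameter $D$ of the initial sublevel set instead, and $D/R$ can be arbitrarily large.

For an $L$-Lipschitz Hessian, Nesterov and Polyak [2] proved the bound $\mathcal O(LD^3/k^2)$ for cubic regularization. Mishchenko [3] and Doikov and Nesterov [4] obtained the same order by adding a multiple of $\|\nabla f(x_k)\|^{1/2}I$ to the Hessian. Since $L$ is rarely known, the regularization coefficient is normally found by a line search. Maia, Nascimento, Santos and Silva [1] combined such a search with the finite-difference Hessians of [5]. Their $\mathcal O(k^{-2})$ theorem assumes a bound on $\|x_k-x^*\|$ for all $k$.

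Bounds in terms of $R$ are available for methods that add acceleration or averaging [6, 7, 8]. For the basic methods, recent work still uses $D$; see [8, Table 1] and [9]. The published negative results known to us concern other questions. They include the oracle lower bound of order $k^{-7/2}$ [10], the sharpness of the exponent $2$ on bounded sublevel sets [11], slow nonconvex examples [12], and failures of Newton's method without regularization [13, 14].

We measure how much is lost when only $R$ and the initial gradient are bounded. All bounds below are uniform in the dimension, and $\sigma_1$ denotes the initial regularization coefficient.

- **Drift with Exact Hessians:** Let $p>4/(3\sqrt7-1)\approx0.577$. If $L/\sigma_1$ is large enough, there is a convex function on a Hilbert space for which the exact-Hessian method of [1] has unbounded iterates and error at least $ck^{-p}$. The function has a Lipschitz gradient, so gradient descent is asymptotically faster on it. The first $K$ iterates can be reproduced in dimension $\mathcal O(\log K)$.
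- **Other Line Searches:** Under the same condition on $L/\sigma_1$, the construction applies to AdaN [3] for $p>0.663$, and to the cubic Newton method with line search [2] for every $p>0$.
- **Finite Differences:** For the Hessian-free method of [1], the exponent is below $2$ for all values of $L$ and of the parameters. It is exactly $4/11$ once $L$ is large enough.
- **Separation of the Two Variants:** With exact Hessians, the error is always $\mathcal O(k^{-p})$ for $p<4/(6\sqrt2-1)\approx0.534$. For large $L$, finite differences therefore cost a power of $k$.

The examples contain no injected errors: each method is run as specified, and $f$ determines every step.

Section 2 states the assumptions and the algorithm. Section 3 builds a slow trajectory, and Section 4 constructs functions that make the methods follow it. Section 5 proves the upper bounds.

## 2 Preliminary Results

This section fixes the problem class and the methods. Let $L,R,G>0$. We minimize $f:\mathbb R^n\to\mathbb R$ under the following conditions.

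**Assumption A:** $f$ is convex and twice differentiable, and $\nabla^2f$ is $L$-Lipschitz.

**Assumption B:** $f$ has a minimizer $x^*$ with $\|x_1-x^*\|\le R$, and $\|\nabla f(x_1)\|\le G$.

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $F_k=f(x_k)-f(x^*)$ and $\delta_k=F_k-F_{k+1}$.

> **Algorithm 1** (from [1], with $\alpha=1$ and $\theta=0$).
>
> **Step 0.** Choose $x_1$, $\sigma_1>0$ and $\kappa_B>0$. Set $k=1$.
>
> **Step 1.** Stop if $g_k=0$. Otherwise set $\sigma=\max\{\sigma_1,\sigma_k/2\}$.
>
> **Step 1.1.** Set $\lambda=2\sqrt{\sigma\|g_k\|}$. In *variant H*, take $B=\nabla^2f(x_k)$. In *variant FD*, take $B=(A+A^\top)/2$, where
> $$Ae_i=\frac{\nabla f(x_k+he_i)-g_k}{h},\qquad h=\frac{\kappa_B\sqrt{\|g_k\|}}{8\sqrt n\,\sigma}.$$
> Solve $(B+\lambda I)s=-g_k$.
>
> **Step 1.2.** If the system is nonsingular and
> $$f(x_k+s)\le f(x_k)-\tfrac12\lambda\|s\|^2,\qquad \|\nabla f(x_k+s)\|\le2\lambda\|s\|,\tag{1}$$
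> go to Step 2. Otherwise double $\sigma$ and return to Step 1.1.
>
> **Step 2.** Set $x_{k+1}=x_k+s$, $\lambda_k=\lambda$ and $\sigma_{k+1}=\sigma$. Increase $k$ and go to Step 1.

Our $\sigma$ is the number $2^{i-1}\sigma_k$ of [1], where the two variants are called AdN-H and AdN-FD. Let $\mathcal E_K^{\rm H}$ and $\mathcal E_K^{\rm FD}$ be the suprema of $F_K$ over all $n$, $f$ and $x_1$ satisfying Assumptions A and B. We set $F_K=0$ after termination.

We also consider two related methods.

- *AdaN* [3] is, up to notation, variant H with $\frac23$ in place of $\frac12$ in (1) and with first trial $\sigma=\sigma_k/2$ for all $k\ge2$.
- The *cubic Newton method with line search* [2] minimizes the model $f(x_k)+\langle g_k,s\rangle+\frac12\langle\nabla^2f(x_k)s,s\rangle+\frac\sigma6\|s\|^3$. It accepts $s$ if $f(x_k+s)$ is at most the model value, and it updates $\sigma$ as Algorithm 1 does.

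Positive constants $c,C$ may depend on $L,R,G,\sigma_1,\kappa_B$ and on the exponent under consideration. They never depend on the dimension, the iteration or stage index, or the function in Section 5.

We fix a smooth convex function $\chi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,-1]$ and whose second derivative has integral one and compact support in $(-1,0)$. Thus $\chi'=1$ near $[0,\infty)$, $\chi(0)\le1$ and $\chi(t)\ge t$. Put $\chi_w(t)=w\chi(t/w)$.

**Remark.** For a residual tolerance $\theta>0$, the method of [1] imposes $\lambda\ge\zeta\theta$ with a constant $\zeta>2$. A uniform $k^{-2}$ bound then fails for a simpler reason. Take $f(x)=\varepsilon\chi(x-1)+\varepsilon\chi(-x-1)$, $x_1=3$ and $\varepsilon=\zeta\theta/(2K)$. Steps from points $x\ge1$ have length at most $1/K$, so $F_K\ge\varepsilon$. This is why we take $\theta=0$.

The first assertion below follows the analysis in [1].

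**Lemma 2.1.** *Under Assumptions A and B, both variants satisfy $\sigma_k\le\bar\sigma:=\max\{\sigma_1,2L,2(L\kappa_B/8)^{2/3}\}$, and*
$$\delta_k\ge\frac{\|g_{k+1}\|\|s_k\|}4,\qquad \delta_k\ge\frac{\|g_{k+1}\|^2}{8\lambda_k},\qquad \|s_k\|\le S:=\Big(\frac{GR}{\sigma_1}\Big)^{1/3}.\tag{2}$$

*Proof.* Suppose that $\sigma\ge L$ and $\sigma^{3/2}\ge L\kappa_B/8$. Each column of $A-\nabla^2f(x_k)$ has norm at most $Lh/2$, so $\|B-\nabla^2f(x_k)\|\le\sqrt nLh/2\le\lambda/4$. Hence $\|s\|\le4\|g_k\|/(3\lambda)$ and $L\|s\|\le\lambda/3$. Taylor's formula gives
$$f(x_k+s)-f(x_k)\le-\big(1-\tfrac14-\tfrac1{18}\big)\lambda\|s\|^2,\qquad\|\nabla f(x_k+s)\|\le\big(1+\tfrac14+\tfrac16\big)\lambda\|s\|.$$
The trial is accepted, which proves the bound on $\sigma_k$.

The first two inequalities in (2) follow from (1). Finally, $\frac12\lambda_k\|s_k\|^2\le\delta_k\le\|g_k\|\|s_k\|$ and $\lambda_k^2\ge4\sigma_1\|g_k\|$ give $\lambda_k\ge2\sigma_1\|s_k\|$. Thus $\sigma_1\|s_k\|^3\le\delta_k\le F_1\le GR$. ∎

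## 3 A slow trajectory

Here we construct the points that the methods will be made to visit. They decrease a weighted sum of positive parts while staying on a hyperplane, and this constraint carries them to infinity.

We work in $\ell_2$, with coordinates $z(0),z(1),\dots$ and basis $e_0,e_1,\dots$. Given $\gamma>0$ and a small $\nu>0$, set
$$r=e^{-\gamma\nu},\qquad q=e^{-(1+\gamma)\nu},\qquad\tau=\frac{1-qr}{r-q},\qquad\varrho=\sqrt{\tau^2-1},$$
$$\beta=\tau\sqrt{1-q^2},\qquad\beta_1=r\sqrt{1-q^2},\qquad\beta_2=\sqrt{(1-q^2)(1-r^2)}=\varrho(r-q).$$
As $\nu\to0$, we have $\tau\to\tau_0:=1+2\gamma$ and $\beta,\beta_1\to0$. The associated exponent is
$$p=\frac2{1+3\gamma}=\frac4{3\tau_0-1}.\tag{3}$$

Define the unit vectors $a_j,u_j$ and the vector $v_j$ by
$$a_j=\sqrt{1-q^2}\sum_{i\ge0}q^ie_{j+i},\qquad u_j=\sqrt{1-r^2}\sum_{i\ge0}r^ie_{j+i},\qquad v_j=\tau a_j-\varrho u_j.$$
Summing geometric series gives $\langle a_j,u_j\rangle=\varrho/\tau$ and, for $i\ge0$,
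$$\|v_j\|=\langle\tau a_j,v_j\rangle=1,\quad v_j(j)=\beta_1,\quad\langle v_{j+i},u_j\rangle=0,\quad\langle v_j,u_{j+i}\rangle=-\varrho(r^i-q^i).\tag{4}$$

Fix an integer $m\ge1$ and step lengths $l_j=l_0q^{j/2}$. Let $z_1$ be the positive multiple of $(r^{i+1}-q^{i+1})_{i\ge0}$ with norm $R/2$. The sequence $z_k$ proceeds in stages $j=0,1,\dots$. Stage $j$ repeats the step
$$z_{k+1}=z_k-l_jv_j$$
until coordinate $j$ first takes a nonpositive value $b_j$, and then makes $m$ more such steps. An index $k$ belongs to the stage of the step leaving $z_k$. Put $z^*(j)=b_j-m\beta_1l_j$, and let $c_j$ be the value of $\langle u_j,\cdot\rangle$ at the first point of stage $j$.

**Lemma 3.1.** *If $l_0$ is small enough, then $\|z_1-z^*\|\le R$ and $c_j\ge c_0r^{-j}>0$. Moreover, for $k$ in stage $j$:*

*(a) $z_k(i)=z^*(i)$ for $i<j$, and $z_k(i)>0$ for $i>j$;*

*(b) $\langle u_i,z_k\rangle=c_i$ for $i\le j$, and $\langle u_i,z_k\rangle\le c_i-\beta_2l_i$ for $i>j$;*

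*(c) coordinate $j$ of the first point of stage $j$ is at least $cr^{-j}$;*

*(d) $(q/r)^j\ge ck^{-p}$, and in particular $j=\mathcal O(\log(k+1))$.*

*Proof.* During stage $j$, the part of $z_k$ in the coordinates $i\ge j$ lies in $\operatorname{span}\{a_j,u_j\}$. Let $P_j=\sum_{i\ge0}(r^i-q^i)e_{j+i}$. The number $\pi_0=\langle u_j,P_j\rangle>0$ does not depend on $j$. By (4), that part equals
$$\frac{c_j}{\pi_0}P_j+\frac{z_k(j)}{\beta_1}v_j,$$
and the same formula holds at the endpoint of the stage.

Assume inductively that $c_j\ge c_0r^{-j}$ and that the coordinates $i\ge j$ are positive at the start of stage $j$. Then $|z^*(j)|\le(m+1)\beta_1l_j$. For $i\ge1$ we have $|v_j(j+i)|\le(\tau+\varrho)r^i$ and $r^i-q^i\ge(1-q/r)r^i$. Therefore, if $l_0$ is below a threshold independent of $j$, the endpoint $z$ of the stage satisfies
$$z(j+i)\ge\frac{c_j}{2\pi_0}(r^i-q^i)>0,\qquad i\ge1.$$
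Since $u_j=\sqrt{1-r^2}\,e_j+ru_{j+1}$ and $z^*(j)\le0$, we also have $c_{j+1}\ge c_j/r$. This completes the induction and proves (c). It proves (a) as well, because each stage runs along a segment. Furthermore, $\|z^*\|\le(m+1)l_0/\sqrt{1-q}\le R/2$ for small $l_0$.

By (4), $\langle u_i,z_k\rangle$ increases before stage $i$ and is constant afterwards. Its last increase is $\beta_2l_{i-1}\ge\beta_2l_i$, which gives (b).

By (c), stage $j$ has at least $cr^{-j}/l_j$ steps. Applying this to the preceding stage gives $k\ge c(r\sqrt q)^{-j}$. Since $q/r=(r\sqrt q)^p$, (d) follows. ∎

In both examples below, the error in stage $j$ is at least $c(q/r)^j$, and part (d) turns this into a rate.

## 4 Lower Bounds

We now construct convex functions on which the methods follow the trajectory of Section 3.

### 4.1 Exact Hessians

The gradient in stage $j$ has a component along $u_j$ that the step must ignore. We add a coordinate that oscillates between two values. At both values the Hessian has rank one, and its product with the step cancels the unwanted component.

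**Theorem 4.1.** *Consider one of the following cases:*

*(i) variant H of Algorithm 1, with $p>4/(3\sqrt7-1)$;*

*(ii) AdaN, with $p>4/(3\sqrt{11/2}-1)$;*

*(iii) the cubic Newton method with line search, with $p>0$.*

*There is a constant $C_p$, depending only on $p$ and the case, with the following property. Whenever $L\ge C_p\sigma_1$, some function $f$ on $\ell_2\times\ell_2$ and some starting point satisfy Assumptions A and B, $\nabla f$ is Lipschitz, and*
$$\|x_k\|\to\infty,\qquad F_k\ge ck^{-p}\quad\text{for all }k\ge1.$$
*For each $K\ge2$, the first $K$ iterates and their errors are reproduced by a function with bounded sublevel sets that satisfies Assumptions A and B in dimension $\mathcal O(\log K)$.*

*Proof.* We may assume $p<2$ and define $\gamma$ by (3).

*Parameters.* In case (i), $\tau_0^2<7$, so we can choose $\omega\in(0,1)$ with $\tau_0^2<4+3\omega^2$. In case (ii), choose such an $\omega$ with $\omega^2<1/2$. In case (iii), take $\omega=1/2$. For $\eta\in(0,1)$, define $\Gamma>0$ by
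$$\Gamma^2=1+(1+\eta)^2(\varrho+\eta)^2+(\omega+\eta+\eta^2)^2.$$
This tends to $\tau_0^2+\omega^2$ as $\nu,\eta\to0$. Fix $\nu$ and $\eta\le\varrho/10$ so small that
$$\frac{1-2\beta\beta_1-\eta}{1+\omega^2}>\begin{cases}1/2&\text{in case (i)},\\2/3&\text{in cases (ii), (iii)},\end{cases}\qquad\frac{\Gamma^2}{1+\omega^2}<4\quad\text{in cases (i), (ii)}.\tag{5}$$
Take $0<w<\min\{\eta\beta_2,\eta\omega,\beta\beta_1/3,\omega/10\}$. Choose a smooth convex function $\psi$ that vanishes on $(-\infty,-w]$, has a compactly supported second derivative, and satisfies
$$\psi'(0)=\eta,\qquad\psi''(0)=\frac{1+\eta}{\eta\omega}.$$
This is possible because only one integral and one value of $\psi''\ge0$ are prescribed. Note that $\psi(0)\le w$.

*A function of three variables.* Define
$$\Omega(\xi)=\sum_\pm\Big[\chi_w\big(\eta\xi_2+(\omega+\eta)(\pm\xi_3-\tfrac\omega2)\big)+\psi\big((\varrho+\eta)\xi_2+\eta(\pm\xi_3-\tfrac\omega2)\big)\Big],$$
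$$\Psi(\xi)=\chi_w\big(\beta\xi_1+\Omega(\xi)\big)+\frac{30\Gamma}\omega\sum_\pm\chi_w(\pm\xi_3-0.7\omega).\tag{6}$$
The function $\Psi$ is convex and nonnegative, and its derivatives of orders one to three are bounded. The last sum vanishes near $|\xi_3|=\omega/2$. Our choice of $w$ gives three properties.

- **(P1)** Near a point with $\xi_1\ge0$, $\xi_2\le-\beta_2$ and $\xi_3=\omega/2$, we have $\Omega=0$ and $\Psi=\chi_w(0)+\beta\xi_1$.
- **(P2)** Near a point with $\xi_1\ge0$, $\xi_2=0$ and $\xi_3=\pm\omega/2$, only the two terms of $\Omega$ with the matching sign survive, and $\Psi=\chi_w(0)+\beta\xi_1+\Omega$. At the point itself, $\Omega=\chi_w(0)+\psi(0)\le2w$.
- **(P3)** Near a point with $\xi_1=-\beta_1$, $\xi_2\le0$ and $\xi_3=\pm\omega/2$, we have $\Psi=0$, because $-\beta\beta_1+2w<-w$.

*The objective.* Use Lemma 3.1 with $m=1$. Put $\Lambda=4\sigma_1\Gamma$ in cases (i) and (ii), and $\Lambda=\frac12\sigma_1\sqrt{1+\omega^2}$ in case (iii). Set
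$$f(z,y)=\Lambda\sum_{j\ge0}l_j^3\,\Psi\Big(\frac{z(j)-b_j}{l_j},\frac{\langle u_j,z\rangle-c_j}{l_j},\frac{y(j)}{l_j}\Big).$$
Let $y_1(j)=\omega l_j/2$ and $x^*=(z^*,y_1)$. Since $z^*\le0$, (P3) shows that every term vanishes at $x^*$. The first and second derivatives of term $j$ are uniformly $\mathcal O(l_j^2)$ and $\mathcal O(l_j)$. Hence $f$ is a convex $C^2$ function with bounded Hessian, and $\min f=f(x^*)=0$.

Write $T_j(z,y)=(z(j),\langle u_j,z\rangle,y(j))$. Young's convolution inequality gives $\sum_j\|T_jd\|^2\le C_r\|d\|^2$, with $C_r$ depending only on $r$. Consequently,
$$\big|\langle(\nabla^2f(x)-\nabla^2f(x'))d,d\rangle\big|\le\Lambda\|\nabla^3\Psi\|_\infty\sum_j\|T_j(x-x')\|\|T_jd\|^2\le\tfrac12C_p\sigma_1\|x-x'\|\|d\|^2,$$
where $C_p$ depends only on $p$ and the case. Thus Assumption A holds.

*The Newton equation.* Let $x_k=(z_k,y_k)$, where each step of stage $j$ changes the sign of $y(j)$ and leaves the rest of $y$ unchanged. Let $k$ be in stage $j$, with $y_k(j)=\pm\omega l_j/2$. Denote the basis of the second factor by $e'_j$, and put
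$$d=v_j\pm\omega e_j',\qquad\bar u=(\varrho+\eta)u_j\pm\eta e_j'.$$
Then $s_k=-l_jd$ and $\langle\bar u,d\rangle=\eta\omega$.

By Lemma 3.1(a) and (b), the terms $i>j$, $i=j$ and $i<j$ fall under (P1), (P2) and (P3), respectively. We also have $\sum_{i\ge j}\beta l_i^2e_i=l_j^2\tau a_j=l_j^2(v_j+\varrho u_j)$. Differentiation therefore gives
$$g_k=\Lambda l_j^2\big(d+(1+\eta)\bar u\big),\qquad\nabla^2f(x_k)=\Lambda l_j\frac{1+\eta}{\eta\omega}\,\bar u\bar u^\top.$$
It follows that
$$(\nabla^2f(x_k)+\lambda_kI)s_k=-g_k\qquad\text{with }\lambda_k=\Lambda l_j.$$
Here $\|g_k\|=\Lambda\Gamma l_j^2$ and $\|s_k\|=l_j\sqrt{1+\omega^2}$. So $\lambda_k=2\sqrt{\sigma_1\|g_k\|}$ in cases (i) and (ii), and $\lambda_k=\frac12\sigma_1\|s_k\|$ in case (iii). In each case, $s_k$ is the trial step for $\sigma=\sigma_1$. Assumption B holds when $l_0$ is small.

*Acceptance.* Every step of stage $j$ except the last decreases $f$ by exactly $\Lambda l_j^3\langle\tau a_j,v_j\rangle=\Lambda l_j^3$. The last step differs in two ways. Term $j$ decreases by a nonnegative amount in place of $\Lambda l_j^3\beta\beta_1$. Term $j+1$ gains at most $2w\Lambda l_j^3$ through $\Omega$. Hence
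$$\delta_k\ge\Lambda l_j^3(1-2\beta\beta_1).$$
Also $\lambda_k\|s_k\|^2=\Lambda l_j^3(1+\omega^2)$ and $\|g_{k+1}\|\le\Lambda\Gamma l_j^2$. By (5), both tests hold in cases (i) and (ii). In case (iii), the decrease of the cubic model is
$$\tfrac12\langle\nabla^2f(x_k)s_k,s_k\rangle+\tfrac23\lambda_k\|s_k\|^2\le\Lambda l_j^3\big(\eta+\tfrac23(1+\omega^2)\big)<\delta_k.$$
In cases (i) and (iii), the method therefore keeps $\sigma=\sigma_1$ and generates the sequence $x_k$.

AdaN first tries $\sigma_1/2$ when $k\ge2$, and we must show that this trial is rejected. Its step is
$$s'=\big(\nabla^2f(x_k)+\lambda_kI/\sqrt2\big)^{-1}\big(\nabla^2f(x_k)+\lambda_kI\big)s_k.$$
The operator applied to $s_k$ equals $\sqrt2I$ on $\bar u^\perp$ and has an eigenvalue in $[1,\sqrt2]$ along $\bar u$. Hence $\|s'-\sqrt2s_k\|\le l_j\eta\omega/\|\bar u\|\le l_j\omega/10$, and the trial point has $|y(j)|>0.8\,\omega l_j$. The last sum in (6) then adds at least $3\Gamma\Lambda l_j^3$ to term $j$. By convexity, the rest of $f$ decreases by at most $\|g_k\|\|s'\|\le2\Gamma\Lambda l_j^3$. The trial increases $f$, so AdaN also generates $x_k$.

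*The rate.* The values $f(x_k)$ decrease. For $k$ in stage $j$, evaluate term $j+1$ at the first point of stage $j+1$. Lemma 3.1(c) and (d) give
$$F_k\ge\Lambda\beta l_{j+1}^2\,cr^{-j-1}\ge c'k^{-p}.$$
Moreover, $\|x_k\|\ge\langle u_j,z_k\rangle=c_j\to\infty$.

*Finite dimension.* Let $J$ be the stage of $K$. Restrict $f$ to the span of $a_0,u_0,z^*,y_1$ and the vectors $e_i,e_i'$ with $i\le J$. This space has dimension $\mathcal O(\log K)$. It contains $x^*$, the first $K$ iterates, and the gradients and Hessian ranges at those iterates. The run is therefore unchanged.

To make the sublevel sets bounded, add $\varepsilon\sum_i[\chi(x(i)-T)+\chi(-x(i)-T)]$ in orthonormal coordinates. For large $T$, this vanishes near $x^*$, the first $K$ iterates and their trial points. For small $\varepsilon$, Assumption A is preserved. ∎

The gradient norms in this example never increase, and the accepted coefficient never changes. Neither quantity reveals that the iterates are moving away from $x^*$.

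### 4.2 Finite-Difference Hessians

The columns of the finite-difference error have norm only $\mathcal O(\lambda/\sqrt n)$. The next lemma shows that their symmetrization can nevertheless be a prescribed low-rank matrix of order $\lambda$ on a suitable subspace.

**Lemma 4.2.** *Let $2^d$ divide $n$. There is a $d$-dimensional subspace $V\subset\mathbb R^n$ with the following property. Every symmetric matrix $E$ with range in $V$ equals $(Q+Q^\top)/2$ for some $Q$ whose columns have norm at most $\sqrt{3/n}\,\|E\|_*$. Here $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* Let the rows of $\sqrt n\,U\in\mathbb R^{n\times d}$ list all sign vectors equally often, and let $V$ be the range of $U$. Then $U$ is an isometry. Expanding fourth powers gives $\sum_tv(t)^4\le3/n$ for every unit vector $v\in V$.

For such a vector, set
$$Q_{ti}=\frac{2v(t)^3v(i)}{v(t)^2+v(i)^2},$$
with $0/0=0$. Then $(Q+Q^\top)/2=vv^\top$ and $|Q_{ti}|\le v(t)^2$. Each column therefore has norm at most $\sqrt{3/n}$. Apply this to each term of the spectral decomposition of $E$. ∎

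**Theorem 4.3.** *There is an absolute constant $c_*>0$ such that the following holds for all positive $L,R,G,\sigma_1,\kappa_B$. Put $\kappa=L\kappa_B\sigma_1^{-3/2}$. If $0<\gamma<\min\{3/2,c_*\kappa^2\}$, then*
$$\mathcal E_K^{\rm FD}\ge cK^{-2/(1+3\gamma)}\qquad\text{for all }K\ge2.$$
*The examples have a unique minimizer, bounded sublevel sets, and dimension polynomial in $K$.*

*Proof.* Here $\tau_0<4$. Use Lemma 3.1 with $m>1/(\beta\beta_1)$, put $\Lambda=4\sigma_1$, and define
$$\phi(z)=\Lambda\sum_{j\ge0}l_j^3\,\chi\big(\beta(z(j)-b_j)/l_j\big).$$
This function is convex, and $\min\phi=\phi(z^*)=0$. Its Hessian is Lipschitz with constant $L_0=\Lambda\beta^3\|\chi'''\|_\infty$.

Below, $o(1)$ refers to $\nu\to0$ and is uniform in $k$, $K$ and $l_0$. For $k$ in stage $j$, the terms $i<j$ vanish near $z_k$ and the terms $i>j$ are locally affine. Therefore
$$\nabla\phi(z_k)=\Lambda l_j^2(\tau a_j+o(1)),\quad\|\nabla^2\phi(z_k)\|=\Lambda l_j\,o(1),\quad\phi(z_k)-\phi(z_{k+1})\ge\Lambda l_j^3(1-o(1)).\tag{7}$$
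As in Theorem 4.1, Lemma 3.1(c) and (d) give $\phi(z_K)\ge cK^{-p}$, with $p$ as in (3).

*Embedding.* Let $J$ be the stage of $K$. Identify $\operatorname{span}\{a_0,u_0,z^*,e_0,\dots,e_J\}$ isometrically with a subspace $V\subset\mathbb R^n$ from Lemma 4.2. Let $P$ be the orthogonal projection onto $V$, and set
$$f_0(x)=\phi(Px)+\frac\mu2\|x-z^*\|^2,\qquad\mu=\frac{\beta\Lambda l_J^2}{R+Kl_0}.$$
Since $\|z_k-z^*\|\le R+Kl_0$ for $k\le K+1$, the estimates (7) hold for $f_0$ when $k\le K$.

Put $x_k=z_k$ and $g_k=\nabla f_0(x_k)$. Let $\lambda_k,h_k$ be the values in Step 1.1 for $\sigma=\sigma_1$. Then $\|s_k\|=l_j$ and $\lambda_k=\Lambda l_j(\sqrt{\tau_0}+o(1))$. Both tests (1) hold for small $\nu$, because $\sqrt{\tau_0}/2<1$ and $\tau_0<2\sqrt{\tau_0}$.

*The required matrices.* For $k<K$, write
$$\hat s=\frac{s_k}{\|s_k\|}=-v_j,\qquad\hat s+\rho=-\frac{g_k+\nabla^2f_0(x_k)s_k}{\lambda_k\|s_k\|}=-\sqrt{\tau_0}\,a_j+o(1).$$
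By (4),
$$1+\langle\rho,\hat s\rangle=\tau_0^{-1/2}+o(1),\qquad\|\rho\|^2=\tau_0+1-2\tau_0^{-1/2}+o(1).$$
For small $\nu$, the first number exceeds $1/2$, and the second is less than $\min\{4,4\gamma\}$. We use the BFGS correction
$$E_k=\lambda_k\left(\frac{(\hat s+\rho)(\hat s+\rho)^\top}{1+\langle\rho,\hat s\rangle}-\hat s\hat s^\top\right).$$
Its range lies in $V$, and
$$\lambda_kI+E_k\succ0,\qquad(\nabla^2f_0(x_k)+E_k+\lambda_kI)s_k=-g_k.\tag{8}$$
Moreover, $\|E_k\|_*\le2\lambda_k(3\|\rho\|+\|\rho\|^2)\le20\sqrt\gamma\,\lambda_k$. Let $Q_k$ be the matrix that Lemma 4.2 assigns to $E_k$.

*Realization.* From now on, $e_1,\dots,e_n$ is the basis of $\mathbb R^n$. Define
$$d_{ki}=h_k\big(\nabla^2f_0(x_k)+Q_k\big)e_i-\nabla f_0(x_k+h_ke_i)+g_k.$$
Since $\lambda_k/\sqrt n=16Lh_k/\kappa$, we have $\|d_{ki}\|\le h_k^2\big(L_0+555\sqrt\gamma\,L/\kappa\big)$.

Fix a smooth function $\varphi$ with $\varphi(0)=1$ and $\varphi=0$ on $[1/16,\infty)$, and set
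$$f(x)=f_0(x)+\sum_{k<K}\sum_{i=1}^n\langle d_{ki},x-x_k-h_ke_i\rangle\,\varphi\Big(\frac{\|x-x_k-h_ke_i\|^2}{h_k^2}\Big).$$
The term with indices $k,i$ is supported in the ball of radius $h_k/4$ about $x_k+h_ke_i$, and its gradient at the center is $d_{ki}$. By the chain rule, its second and third derivatives have norms at most $C_0\|d_{ki}\|/h_k$ and $C_0\|d_{ki}\|/h_k^2$, for an absolute constant $C_0$. Choose $c_*=(1110\,C_0)^{-2}$, and take $\nu$ so small that $(1+C_0)L_0\le L/2$.

By (7) and convexity, the points $x_1,\dots,x_K,z^*$ are at mutual distance at least $l_J/10$. Since $h_k=\mathcal O(n^{-1/2})$, we can choose $n$ so that
$$h_k\le\min\{l_J/30,\ \mu/(2L)\}\qquad\text{for all }k\le K.$$
A value of $n$ polynomial in $K$ suffices, including the divisibility required by Lemma 4.2.

The supports are then disjoint and avoid $x_1,\dots,x_K,z^*$. It follows that $\nabla^2f$ is $L$-Lipschitz, that $\nabla^2f\succeq\mu I/2$, and that $z^*$ minimizes $f$ with value zero. Assumption B holds for small $l_0$.

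The finite-difference matrix of $f$ at $x_k$ is exactly $\nabla^2f_0(x_k)+Q_k$. By (8), the first trial step is $s_k$, and it is accepted. Thus $F_K=f_0(x_K)\ge\phi(z_K)\ge cK^{-p}$. ∎

This theorem places no lower restriction on $L/\sigma_1$. No positive values of $\sigma_1$ and $\kappa_B$ give variant FD a dimension-free $k^{-2}$ bound under Assumptions A and B.

## 5 Global Convergence Analysis

This section proves upper bounds without any assumption on sublevel sets. For $\tau\in(1,4]$, we say that a variant has *displacement constant* $\tau$ if there is a constant $S'>0$ such that every run under Assumptions A and B satisfies
$$\|x_l-x_k\|\min_{k\le j\le l}\|g_j\|\le\tau(F_k-F_l)\qquad\text{whenever }k<l\text{ and }\|x_l-x_k\|\ge S'.\tag{9}$$
By (2), both variants have displacement constant $4$.

### 5.1 From Displacement to Convergence

**Proposition 5.1.** *If a variant has displacement constant $\tau$, then its worst-case error is $\mathcal O(K^{-p})$ for every $p<4/(3\tau-1)$.*

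*Proof.* Assume $x^*=0$, $K\ge2$ and $F_K>0$. Let $D=\max_{j\le K}\|x_j\|$. Fix $N\ge1$, and put $2\gamma=\tau-1+68/N$ and $W_j=\|g_j\|F_j^N$.

Split the run into consecutive blocks, starting at index $1$. A block that starts at $k<K$ ends at the first $k'\in(k,K]$ with $W_{k'}\le W_k/(1+1/N)$, or at $k'=K$ if there is none. Set $l=k'-1$, $d=x_l-x_k$ and $\delta=F_k-F_l$. For $k\le j\le l$,
$$\|g_j\|\ge\frac{\|g_k\|(F_k/F_j)^N}{1+1/N}.\tag{10}$$
Using (2), (10) and $F_k\le\|g_k\|\|x_k\|$, we obtain
$$\|d\|\le\frac8{\|g_k\|}\sum_{j=k}^{l-1}\delta_j\Big(\frac{F_{j+1}}{F_k}\Big)^N\le8\|x_k\|\min\Big\{\frac\delta{F_k},\frac1N\Big\}.\tag{11}$$

Suppose that $\|d\|\ge S'$. Then (9) and (10) give $\|d\|\|g_k\|\le(\tau+4/N)\delta$. We use Buzano's inequality
$$2\langle d,x\rangle\langle g,x\rangle\le\big(\|d\|\|g\|+\langle d,g\rangle\big)\|x\|^2,$$
which holds because $2xx^\top/\|x\|^2-I$ is orthogonal. Convexity gives $\langle g_k,d\rangle\le-\delta$ and $\langle g_k,x_k\rangle\ge F_k$. Hence
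$$2\langle d,x_k\rangle\le\Big(\tau-1+\frac4N\Big)\frac{\delta}{F_k}\|x_k\|^2.$$
Together with (11), this yields
$$\|x_l\|^2\le\|x_k\|^2(1+2\gamma\delta/F_k)\le\|x_k\|^2(F_k/F_l)^{2\gamma}.$$
Whether or not $\|d\|\ge S'$, we conclude that
$$\|x_{k'}\|F_{k'}^\gamma\le\|x_k\|F_k^\gamma+(S+S')F_1^\gamma.$$

We have $W_1\le G(GR)^N$ and $W_j\ge F_K^{N+1}/D$. The number of blocks is therefore at most $C(1+\log_+(D/F_K^{N+1}))$. The same reasoning applies to every initial part of the run, so
$$DF_K^\gamma\le C\big(1+\log_+(D/F_K^{N+1})\big).$$
Since $F_K\le GR$, it follows that
$$D\le CF_K^{-\gamma-1/N}.\tag{12}$$

We finish with an arithmetic–geometric mean argument of the kind used in [4]. Lemma 2.1 and $F_k\le D\|g_k\|$ give
$$F_{k+1}^{-1/2}-F_k^{-1/2}\ge\frac{\delta_k}{2F_k^{3/2}}\ge\frac1{32\sqrt{\bar\sigma D^3}}\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.$$
If $\|g_K\|\ge2^{1-K}\|g_1\|$, the last ratios have mean at least $1/4$ over $k<K$, and so $F_K\le CD^3/K^2$. Otherwise $F_K\le2^{1-K}GD$. In both cases, (12) gives
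$$F_K=\mathcal O\big(K^{-2/(1+3\gamma+3/N)}\big).$$
The exponent tends to $4/(3\tau-1)$ as $N\to\infty$. ∎

### 5.2 The Gain from Exact Hessians

A long run contains a nearly straight piece along which $f$ is nearly affine. Convexity then forces the exact Hessian to have little effect in the direction of that piece. We locate the piece by a standard quantitative differentiation argument; see [15].

**Lemma 5.2.** *For each $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ with the following property. Every $1$-Lipschitz curve $X:[0,T]\to\mathbb R^n$ has a subinterval $I$, with $|I|\ge\varepsilon'T$, on which $X$ is within $\varepsilon|I|$ of its affine interpolant at the endpoints. The velocity $v$ of this interpolant satisfies $\|v\|\ge\|X(T)-X(0)\|/T$.*

*Proof.* Fix an integer $M\ge4/\varepsilon$. Let $Y_i$ be the largest squared chord speed in the uniform partition into $M^i$ intervals. Then $Y_i\le Y_{i+1}\le1$, so $Y_{i+1}-Y_i\le\varepsilon^2/4$ for some $i\le4/\varepsilon^2$.

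Take an interval $I$ attaining $Y_i$. The chord velocities of its $M$ parts have mean $v$ and variance at most $\varepsilon^2/4$. The deviation from the interpolant is thus at most $\varepsilon|I|/2$ at the partition points. Between them it grows by at most $2|I|/M$. ∎

**Lemma 5.3.** *Variant H has displacement constant $\tau$ for every $\tau\in(2\sqrt2,4]$.*

*Proof.* Let $C_1=16+L/(8\sigma_1)$, $N\ge C_1$, $\varepsilon=N^{-3}$ and $S'=S/(\varepsilon\varepsilon')$. Suppose $\|x_l-x_k\|\ge S'$. We may assume that $\underline g:=\min_{k\le j\le l}\|g_j\|$ is positive.

Let $X$ be the piecewise affine curve that visits $x_j$ at time $4(F_k-F_j)/\underline g$. By (2), it is $1$-Lipschitz. Its duration is $T=4(F_k-F_l)/\underline g\ge S'$. Convexity gives
$$f(X(t))\le f(x_k)-\underline g\,t/4.\tag{13}$$
Take $I$ and $v$ from Lemma 5.2. Then $S\le\varepsilon|I|$ and $\|v\|\le1$. We claim that
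$$\langle X',v\rangle\le\tfrac12+2C_1/N\qquad\text{almost everywhere on the middle third of }I.\tag{14}$$

Consider a step $j$ whose time interval meets this middle third. On it, $X'=\underline g\,s_j/(4\delta_j)$. The claim is immediate if $\|X'\|\le1/2$. Otherwise $\delta_j<\underline g\|s_j\|/2$, so the step lasts less than $2S$. Moreover, (1) gives
$$\lambda_j\|s_j\|<\underline g,\qquad\|g_{j+1}\|<2\underline g,\qquad\|s_j\|^2\le\frac{\underline g^2}{4\sigma_1\|g_j\|}.\tag{15}$$

Let $y=X(t)$ be a point of this step with $\|\nabla f(y)\|\le N\underline g$. Convexity at $x_{j+1}$ gives $f(y)\ge f(x_k)-\underline g\,t/4-3\underline gS$. For either endpoint $t'$ of $I$, convexity at $y$ and (13) then give
$$(t'-t)\big(\langle\nabla f(y),v\rangle+\underline g/4\big)\le N\underline g\,\varepsilon|I|+3\underline gS.$$
The two values of $t'-t$ have opposite signs and absolute values at least $|I|/4$. Hence
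$$\big|\langle\nabla f(y),v\rangle+\underline g/4\big|\le8\underline g/N^2.\tag{16}$$

We now approximate $-\lambda_js_j=g_j+\nabla^2f(x_j)s_j$ by an affine combination of such gradients. In each of the following cases, Taylor's formula and (15) bound the error by $L\underline g/(8\sigma_1N)\le\underline g$.

- If $\|g_j\|\ge N\underline g$, use $g_{j+1}$.
- If $\|g_j\|<N\underline g$, use $N\nabla f(y)-(N-1)g_j$ with $y=x_j+s_j/N$. The error bound and (15) imply $N\|\nabla f(y)\|\le(N-1)N\underline g+2\underline g$, so (16) applies to $y$ and to $x_j$.

The coefficients sum to one, and their absolute values sum to at most $2N$. Thus (16) yields
$$\langle\lambda_js_j,v\rangle\le\underline g\,(1/4+C_1/N).$$
By (2), $\underline g^2/(4\delta_j\lambda_j)\le2$, and (14) follows.

Integrating (14) over the middle third gives $\|v\|^2\le\frac12+2C_1/N+6\varepsilon$. Finally,
$$\|x_l-x_k\|\,\underline g\le4\|v\|(F_k-F_l),$$
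and $4\|v\|\le\tau$ when $N$ is large. ∎

We can now compare the upper and lower bounds.

**Theorem 5.4.** *For all positive $L,R,G,\sigma_1,\kappa_B$,*
$$\mathcal E_K^{\rm FD}=\mathcal O(K^{-p})\ \text{ for every }p<\frac4{11},\qquad\mathcal E_K^{\rm H}=\mathcal O(K^{-p})\ \text{ for every }p<\frac4{6\sqrt2-1}.$$
*If $L\kappa_B\sigma_1^{-3/2}$ exceeds an absolute constant, then $\mathcal E_K^{\rm FD}=K^{-4/11+o(1)}$. If $p>4/(3\sqrt7-1)$ and $L\ge C_p\sigma_1$, then $\mathcal E_K^{\rm H}\ge cK^{-p}$.*

*Proof.* Apply Proposition 5.1 with $\tau=4$ for variant FD, and with Lemma 5.3 for variant H. For the lower bounds, let $\gamma$ approach $3/2$ in Theorem 4.3, and use Theorem 4.1(i). ∎

## 6 Conclusion

The bound on the iterates assumed in [1] cannot be replaced by a bound on the initial distance without changing the dimension-free rate. With exact solves and arbitrary $L$, the exponent $2$ falls to $4/11$ for finite-difference Hessians, and to a value between $0.534$ and $0.577$ for exact Hessians. AdaN and the cubic Newton method with line search drift in the same way.

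We have not determined the exact exponent of variant H. The examples with exact Hessians also require $\sigma_1$ to be small relative to $L$, and they say nothing about methods whose coefficient is kept above $L$.
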